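\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\title{Characterizing Finite Discrete Distributions with Escort Varentropy, and the Sharp Bound on the Number of Heat-Capacity Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The varentropy of the escort distribution of order $m$ is the rate at which Generalized Shannon's Entropy (GSE) decreases in $\ln m$. In statistical mechanics it is the heat capacity at inverse temperature $m$. This article proves that its exact values at any $CK\ln K$ distinct positive orders determine a distribution on $K\ge2$ letters up to permutation, where $C$ is an absolute constant, while some sets of $2K-3$ orders do not. Among $K$-letter distributions with at most $s$ distinct probabilities, any $Cs\ln K$ orders suffice, and the multiplicities need not be known. It is also proved that with $s\ge2$ distinct probabilities the varentropy has at most $s-1$ local maxima, and that this bound is attained for every choice of multiplicities. Equivalently, a system with $s$ energy levels has at most $s-1$ Schottky peaks. Both results come from repeated integration of the level-counting function. For bounded densities with smooth level-set volumes and all positive powers integrable, the same method bounds the number of peaks by its microcanonical counterpart.
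\end{abstract}

\begin{IEEEkeywords}
distribution characterization, escort distribution, varentropy, heat capacity, Schottky anomaly, log-concavity, variation diminishing.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{hannon's} entropy \cite{shannon} describes a distribution by one number that ignores the labels. Applied to the escort distributions $p_i^m/\sum_jp_j^m$, it gives a curve of such numbers, called Generalized Shannon's Entropy (GSE) \cite{zzhang}. Zhang \cite{source} asked how many points of this curve are needed to recover a finite distribution. The main theorem there states that any $K-1$ orders suffice on $K$ letters, and that any $s-1$ suffice when there are $s$ distinct probabilities with known multiplicities. Continuous distributions are left for future work. Limits on identification from integer-order collision moments are studied in \cite{gates}.

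The same question is an inverse problem in statistical mechanics. The numbers $-\ln p_i$ are energy levels, their multiplicities are degeneracies, and GSE is the entropy at inverse temperature $m$. In that problem the degeneracies are among the unknowns, and a calorimeter reports the rate of change of the entropy, which is the heat capacity. Information theory calls this quantity the varentropy \cite{kv}. Its largest value on $K$ letters is known \cite{rw}, as is its largest value for log-concave densities \cite{fmw}. Less is known about the shape of the curve. Two levels produce one maximum, the Schottky peak. Curves with several peaks are computed model by model and related to several energy scales \cite{souza,ssh}, but no sharp general bound on the number of peaks seems to be available.

This leaves two questions. How many values of the heat capacity determine a spectrum, and how many peaks can a spectrum produce? Total positivity of the Laplace kernel \cite{karlin}, the tool used in \cite{source}, does not settle either one directly. The varentropy is a ratio of exponential sums whose exponents are pairwise sums of levels. Counting their terms therefore gives bounds that are at least quadratic in the number of levels.

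This article answers the first question up to a logarithmic factor and the second exactly. In brief:
\begin{itemize}
\item[(i)] (\textbf{Sufficiency}) Among distributions on $K\ge2$ letters with at most $s$ distinct probabilities, the exact varentropies at any $Cs\ln K$ distinct positive orders determine the distribution up to permutation. The multiplicities are recovered as well.
\item[(ii)] (\textbf{Necessity}) For $s\ge2$, some sets of $2s-3$ orders fail, even when the multiplicities are known.
\item[(iii)] (\textbf{Peaks}) With $s\ge2$ distinct probabilities the varentropy has at most $s-1$ local maxima. The bound is attained for every choice of multiplicities.
\item[(iv)] (\textbf{Continuous Case}) For a regular density (Definition~\ref{def:regular}), the varentropy has no more peaks than the inverse microcanonical heat capacity has valleys. If two regular densities have positive microcanonical heat capacities, their varentropies cross no more often than those heat capacities do.
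\end{itemize}

Several ingredients have precedents. Repeated integration is a classical tool for Laplace transforms \cite{widder}. That integration improves power concavity goes back to Borell \cite{borell}, and the pointwise concavity index used below also appears in \cite{ms}. Counting turning points along a smoothing process is the idea behind Matano's lap number \cite{matano}; see \cite{kvz} for ratios of integral transforms. Here these ideas are applied to the heat capacity and combined with a comparison principle for two curves and a localization argument. No result of \cite{source} is assumed.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states Theorem~\ref{thm:main} and proves its four parts in Sections~\ref{sub:i}--\ref{sub:iv}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries, Notation, and Background}
\label{sec:prelim}

A distribution on $K$ letters is a vector $p\in(0,1]^K$ whose entries sum to one. Its largest entry is written $p_{\max}$.

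\begin{definition}[GSE \cite{zzhang} and escort varentropy]
For $m>0$ let $p^{(m)}_i=p_i^m/\sum_jp_j^m$. The GSE $H^{(m)}(p)$ and the escort varentropy $V^{(m)}(p)$ are the mean and the variance of $-\ln p^{(m)}_I$ when $I$ has law $p^{(m)}$.
\end{definition}

For a nonzero positive measure $\mu$ on $\R$, put
\[
Z_\mu(m)=\int e^{-mE}\,d\mu(E),\qquad V_\mu(m)=m^2(\ln Z_\mu)''(m)
\]
on any open interval where $Z_\mu$ is finite. Thus $V_\mu(m)$ is the variance of $mE$ under the law proportional to $e^{-mE}d\mu(E)$. It is real analytic in $m$, and
\begin{equation}\label{eq:add}
V_{\mu*\nu}=V_\mu+V_\nu .
\end{equation}
For a function $f\ge0$, the symbols $Z_f$ and $V_f$ refer to the measure $f(E)\,dE$.

\begin{definition}[Spectrum and similarity]
Let $p$ take the values $a_1>\dots>a_s$ with multiplicities $n_1,\dots,n_s$. Its levels are $E_j=\ln(a_1/a_j)$, so $0=E_1<\dots<E_s$. Its spectrum is $\mu_p=\sum_jn_j\delta_{E_j}$. Two distributions are \emph{similar} if their spectra are proportional.
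\end{definition}

Write $Z_p$ for $Z_{\mu_p}$. It is nonincreasing and at least $1$, with $Z_p(0)=K$ and $Z_p(1)=1/p_{\max}$. Since $H^{(m)}(p)=\ln Z_p(m)-m(\ln Z_p)'(m)$,
\begin{equation}\label{eq:slope}
V^{(m)}(p)=V_{\mu_p}(m)=-m\,\frac{d}{dm}H^{(m)}(p).
\end{equation}

\begin{remark}\label{rem:similar}
Two distributions have the same varentropy at every order if and only if they are similar. Indeed, equality of the curves means $Z_p(m)=e^{b+cm}Z_q(m)$ for some constants $b,c$. Letting $m\to\infty$ gives $c=0$, and linear independence of exponentials gives $\mu_p=e^b\mu_q$. Similar distributions on the same number of letters agree up to permutation.
\end{remark}

\begin{definition}[Sign changes and peaks]
Let $h$ and $\tilde h$ be real functions on open intervals.
\begin{enumerate}
\item $S(h)$ is the supremum of the $n$ for which $h$ has strictly alternating signs at some $n+1$ increasing points, with $S(0)=0$.
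\item $h\preceq\tilde h$ means that every strictly alternating sequence of signs taken by $h$ at increasing points is also taken by $\tilde h$ at increasing points. Sequences of length one are included. This relation is transitive and implies $S(h)\le S(\tilde h)$.
\item The peak number $P(h)$ is the supremum of the $n$ for which there are points $x_0<\dots<x_{2n}$ with $h(x_0)<h(x_1)>h(x_2)<\dots>h(x_{2n})$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:peaks}
The peak number is unchanged by a strictly increasing transformation of the values, and by a monotone bijection of the argument. If $h_k\to h$ pointwise, then $P(h)\le\sup_kP(h_k)$. A nonconstant real analytic function has exactly $P(h)$ local maxima.
\end{remark}

\begin{definition}[The class $\Cl_L$]\label{def:class}
Let $0<L\le\infty$. A function $f$ belongs to $\Cl_L$ if, for some $x_*\in[-\infty,\infty)$, the following hold:
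\begin{enumerate}
\item $f$ vanishes for $x\le x_*$, is positive and $C^2$ on $(x_*,\infty)$, and tends to $0$ as $x\downarrow x_*$;
\item $(\ln f)''<0$, and $f'/f$ maps $(x_*,\infty)$ onto $(0,L)$.
\end{enumerate}
For $u\in(0,L)$ let $x_f(u)$ be the point where $f'/f=u$, and define
\[
c_f(u)=\frac{u^2}{-(\ln f)''(x_f(u))}=\Big(1-\frac{ff''}{(f')^2}\Big)^{-1}\Big|_{x=x_f(u)}>0 .
\]
\end{definition}

The second condition shows that $Z_f$ is finite on $(0,L)$.

\begin{definition}[Regular density]\label{def:regular}
Let $\pi$ be a bounded probability density with respect to a $\sigma$-finite measure $\lambda$, with $\int\pi^m\,d\lambda<\infty$ for all $m>0$. Let $V_\pi(m)$ be the varentropy of the density proportional to $\pi^m$, and put
\[
N_\pi(x)=\lambda\{\pi\ge e^{-x}\|\pi\|_\infty\}.
\]
The density is \emph{regular} if $N_\pi(0+)=0$ and $N_\pi$ is $C^2$ with positive derivative on $(0,\infty)$. In that case put $T_\pi=N_\pi/N_\pi'$.
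\end{definition}

In physical terms, $T_\pi(x)$ is the microcanonical (Gibbs) temperature at energy $x$, and $1/T_\pi'(x)$ is the microcanonical heat capacity \cite{hhd}.

\section{Main Results}
\label{sec:main}

\begin{theorem}[Varentropy Characterization and Peak Bound]\label{thm:main}
There is an absolute constant $C$ for which the following hold.
\begin{itemize}
\item[(i)] (Sufficient Condition) Let $p$ and $q$ have $K$ and $K'$ letters and $s$ and $s'$ distinct values. If $V^{(m)}(p)=V^{(m)}(q)$ at more than
\[
C\,(s+s')\,\big(1+\ln(KK')\big)
\]
distinct positive orders, then $p$ and $q$ are similar. If also $K=K'$, they agree up to permutation. When all the orders are at least $1$, the product $KK'$ in the bound may be replaced by $1/(p_{\max}q_{\max})$.
\item[(ii)] (Necessary Condition) For every $s\ge2$ and all multiplicities $n_1,\dots,n_s$, there are two distributions with these multiplicities that are not similar and have equal varentropy at $2s-3$ distinct positive orders.
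\item[(iii)] (Peaks) If $p$ has $s\ge2$ distinct values, then $m\mapsto V^{(m)}(p)$ has at most $s-1$ local maxima on $(0,\infty)$. For all multiplicities $n_1,\dots,n_s$, some $p$ attains this bound.
\item[(iv)] (Continuous Case) If $\pi$ is a regular density, then $P(V_\pi)\le P(-T_\pi')$. If $\pi$ and $\tilde\pi$ are regular and both $T_\pi'$ and $T_{\tilde\pi}'$ are positive, then $N_\pi,N_{\tilde\pi}\in\Cl_\infty$ and
\[
V_\pi-V_{\tilde\pi}\preceq c_{N_\pi}-c_{N_{\tilde\pi}} .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Let $r(K)$ be the least $r$ such that every set of $r$ positive orders separates the distributions on $K\ge2$ letters up to permutation. Parts (i) and (ii) give $2K-2\le r(K)=O(K\ln K)$. By \eqref{eq:slope} and Rolle's theorem, part (i) also applies when the data are increments of GSE over that many disjoint intervals of orders.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(i): A near-linear number of orders suffices}
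\label{sub:i}

The proof has three steps:
\begin{enumerate}
\item The varentropy is written as a limit of concavity indices of iterated integrals.
\item For functions in $\Cl_L$, integration is shown to create no new crossings of these indices.
\item On each of $O(1+\ln(KK'))$ intervals of orders, one convolution moves both spectra into $\Cl_2$, where the crossings can be counted directly.
\end{enumerate}

\subsubsection{Proof of Step (1): Varentropy as a limit}
~\\
Let $\mu$ be a nonzero positive measure with $Z_\mu<\infty$ on $(0,L)$. Define
\begin{equation}\label{eq:fk}
f_k(x)=\frac1{k!}\int_{E\le x}(x-E)^k\,d\mu(E)\quad(k\ge0),\qquad
\theta_k=\frac{f_{k+1}f_{k-1}}{f_k^2}\quad(k\ge1),
\end{equation}
the latter wherever $f_k>0$. Then $f_{k+1}(x)=\int_{-\infty}^xf_k$. Let $\Ex_{k,x}$ and $\Var_{k,x}$ refer to the law proportional to $(x-E)^{k-1}d\mu(E)$ on $\{E\le x\}$. Directly from \eqref{eq:fk},
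\begin{equation}\label{eq:theta}
\frac{k+1}{k}\,\theta_k(x)=1+\frac{\Var_{k,x}(E)}{(x-\Ex_{k,x}E)^2},\qquad
\frac{f_k(x)}{f_{k+1}(x)}=(k+1)\,\frac{\Ex_{k,x}(x-E)}{\Ex_{k,x}(x-E)^2}.
\end{equation}

\begin{lemma}\label{lem:limit}
If $k/x_k\to m\in(0,L)$, then
\[
\frac{f_k(x_k)}{f_{k+1}(x_k)}\to m,\qquad
k^2\Big(\frac{k+1}{k}\,\theta_k(x_k)-1\Big)\to V_\mu(m).
\]
\end{lemma}

\begin{proof}
The law defining $\Ex_{k,x_k}$ is proportional to $(1-E/x_k)_+^{k-1}d\mu(E)$, and this weight tends to $e^{-mE}$. Fix $0<m'<m<m''<L$. For large $k$,
\[
(1-E/x_k)_+^{k-1}\le e^{-(k-1)E/x_k}\le e^{-m'E}+e^{-m''E}.
\]
The right side remains $\mu$-integrable after multiplication by $1+E^2$. By dominated convergence, $\Ex_{k,x_k}E$ has a finite limit and $\Var_{k,x_k}(E)\to(\ln Z_\mu)''(m)$. Both claims now follow from \eqref{eq:theta}.
\end{proof}

\subsubsection{Proof of Step (2): A comparison principle}

\begin{lemma}\label{lem:step}
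Let $f,g\in\Cl_L$, and let $F(x)=\int_{-\infty}^xf$ and $G(x)=\int_{-\infty}^xg$. Then $F,G\in\Cl_L$ and $c_F-c_G\preceq c_f-c_g$.
\end{lemma}

\begin{proof}
Write $u=f'/f$. For $x_*<y<x$ one has $u(x)f(y)<f'(y)<Lf(y)$. Integrating in $y$ shows that $F$ is finite and that $U=f/F$ satisfies $u<U<L$. Hence
\begin{equation}\label{eq:U}
(\ln F)''=U'=U(u-U)<0,
\end{equation}
and $U\to L$ as $x\downarrow x_*$. As $x\to\infty$, the function $U$ decreases to some $\ell\ge0$. Then \eqref{eq:U} gives $U'\to-\ell^2$, which forces $\ell=0$. Thus $F\in\Cl_L$, and likewise $G\in\Cl_L$.

Now take $u\in(0,L)$ as the independent variable. Put
\[
\rho_f(u)=\frac{F(x_f(u))}{f(x_f(u))},\qquad \varphi(u)=f(x_f(u)),
\]
and define $\rho_g$ in the same way. By the first paragraph, $\rho_f$ and $\rho_g$ are strictly decreasing, and their values at $u$ lie in $(0,1/u)$. Since $x_f'(u)=-c_f(u)/u^2$,
\[
\rho_f'=-\frac{c_f}{u^2}\,(1-u\rho_f),\qquad
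\rho_g'=-\frac{c_g}{u^2}\,(1-u\rho_g),\qquad
\varphi'=-\frac{c_f}{u}\,\varphi .
\]
With $D=\rho_f-\rho_g$, these three equations give
\begin{equation}\label{eq:ode}
(\varphi D)'=-\frac{\varphi\,(1-u\rho_g)}{u^2}\,(c_f-c_g).
\end{equation}
The fraction in \eqref{eq:ode} is positive. Also $\varphi D\to0$ as $u\uparrow L$, because $\varphi\to0$ and $|D|<1/u$.

Suppose that $D$ has strictly alternating signs at $u_0<\dots<u_n$, and set $u_{n+1}=L$. By the mean value theorem, each interval $(u_l,u_{l+1})$ with $0\le l\le n$ contains a point where $(\varphi D)'$ has the sign opposite to $D(u_l)$. At that point $c_f-c_g$ has the sign of $D(u_l)$. Therefore $D\preceq c_f-c_g$.

Finally, fix a value $U\in(0,L)$ and define $u_f,u_g$ by $\rho_f(u_f)=\rho_g(u_g)=1/U$. By \eqref{eq:U},
\[
c_F(U)=\frac{U}{U-u_f},\qquad c_G(U)=\frac{U}{U-u_g}.
\]
So $c_F(U)-c_G(U)$ has the sign of $u_f-u_g$. Since $\rho_f$ decreases, this is the sign of $\rho_f(u_g)-\rho_f(u_f)=D(u_g)$. The map $U\mapsto u_g$ is increasing, so $c_F-c_G\preceq D$.
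\end{proof}

\begin{proposition}\label{prop:compare}
If $f,g\in\Cl_L$, then $V_f-V_g\preceq c_f-c_g$ on $(0,L)$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:fk} to $f(E)\,dE$ and $g(E)\,dE$, and call the results $f_k,\theta_k^f$ and $g_k,\theta_k^g$. By Lemma~\ref{lem:step} and induction, $f_{k+1},g_{k+1}\in\Cl_L$ and
\begin{equation}\label{eq:iterate}
c_{f_{k+1}}-c_{g_{k+1}}\preceq c_f-c_g .
\end{equation}

Fix $m\in(0,L)$, and let $x_k$ solve $f_k(x_k)/f_{k+1}(x_k)=m$. This ratio is decreasing in $x$. Apply the first limit of Lemma~\ref{lem:limit} at the points $k/m'$ and $k/m''$, where $m'<m<m''$. It gives $k/m''<x_k<k/m'$ for large $k$, so $k/x_k\to m$. The corresponding points $y_k$ for $g$ also satisfy $k/y_k\to m$.

By Definition~\ref{def:class}, $c_{f_{k+1}}(m)-c_{g_{k+1}}(m)$ has the sign of $\theta^f_k(x_k)-\theta^g_k(y_k)$. By the second limit of Lemma~\ref{lem:limit},
\[
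k(k+1)\big(\theta^f_k(x_k)-\theta^g_k(y_k)\big)\to V_f(m)-V_g(m).
\]
Thus, at any finitely many orders where $V_f-V_g$ is nonzero, its signs agree with those of the left side of \eqref{eq:iterate} for large $k$.
\end{proof}

\subsubsection{Proof of Step (3): Localization and counting}
~\\
A discrete spectrum does not belong to $\Cl_L$. However, by \eqref{eq:add}, convolving two measures with the same kernel does not change the difference of their varentropies. The kernel used here is
\[
\psi(x)=\begin{cases}(x^2-3x+3)\,e^{2x},&x\le0,\\ x^2+3x+3,&x\ge0.\end{cases}
\]
For $x\le0$,
\[
\psi'=(2x^2-4x+3)e^{2x},\qquad\psi''=(4x^2-4x+2)e^{2x},\qquad\psi'''=8x^2e^{2x}.
\]
So $\psi$ is $C^3$, the functions $\psi,\psi',\psi''$ are positive and nondecreasing, and $\psi''\le2\psi'$ on $\R$. The transform $Z_\psi$ is finite on $(0,2)$.

\begin{lemma}\label{lem:kernel}
Let $\nu$ be a finitely supported probability measure on $[0,\infty)$ with $Z_\nu(2)\ge5/6$. Then $f=\nu*\psi$ belongs to $\Cl_2$.
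\end{lemma}

\begin{proof}
First let $x\ge0$. Monotonicity gives $f(x)\le\psi(x)$ and $f''(x)\le\psi''(x)$. From $\psi''\le2\psi'$ one gets $\psi'(x-E)\ge e^{-2E}\psi'(x)$ for $E\ge0$, so $f'(x)\ge\frac56\psi'(x)$. Hence
\[
\frac{ff''}{(f')^2}\le\frac{36}{25}\cdot\frac{2(x^2+3x+3)}{(2x+3)^2}\le\frac{36}{25}\cdot\frac23<1,
\]
which says that $(\ln f)''<0$.

Next let $x\le0$. Let $\bar E\ge0$ and $\sigma^2$ be the mean and the variance of the law proportional to $e^{-2E}d\nu(E)$. Then
\[
f(x)=Z_\nu(2)\,e^{2x}\Big[\big(\tfrac32+\bar E-x\big)^2+\tfrac34+\sigma^2\Big].
\]
The function $\ln(t^2+a)$ has negative second derivative when $t^2>a>0$. Here $t^2\ge9/4$. Since $E^2e^{-2E}\le e^{-2}$ for $E\ge0$, one has $\frac34+\sigma^2\le\frac34+\frac65e^{-2}<\frac94$. So again $(\ln f)''<0$.

The last display shows that $f\to0$ and $f'/f\to2$ as $x\to-\infty$. For large $x$ the function $f$ is a quadratic polynomial, so $f'/f\to0$.
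\end{proof}

The next lemma uses one cited result. The real field with exponentiation is o-minimal \cite{wilkie}. Consequently, if a first-order formula in $+,\cdot,<,\exp$ defines a subset of $\R$ depending on real parameters, then the number of connected components of that subset is bounded independently of the parameters \cite[Ch.~3]{vdd}.

\begin{lemma}\label{lem:window}
There is an absolute constant $C_1$ with the following property. If $\nu$ and $\tilde\nu$ satisfy the hypotheses of Lemma~\ref{lem:kernel} and have $n$ atoms in total, then $S(V_\nu-V_{\tilde\nu})\le C_1n$ on $(0,2)$.
\end{lemma}

\begin{proof}
Put $f=\nu*\psi$ and $g=\tilde\nu*\psi$. By \eqref{eq:add}, Lemma~\ref{lem:kernel} and Proposition~\ref{prop:compare},
\[
V_\nu-V_{\tilde\nu}=V_f-V_g\preceq c_f-c_g .
\]

The atoms of $\nu$ cut $\R$ into intervals. On each of them $f(x)=A(x)+B(x)e^{2x}$, with polynomials $A,B$ of degree at most two. The same holds for $g$. The maps $x_f$ and $x_g$ are strictly monotone. Hence the atoms of both measures cut $(0,2)$ into at most $n+1$ open intervals $I$, and on each $I$ the points $x_f(u)$ and $x_g(u)$ stay in fixed pieces $J$ and $\tilde J$.

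The set $\{u\in I:c_f(u)>c_g(u)\}$ consists of those $u\in I$ for which there are $x\in J$ and $y\in\tilde J$ with
\[
f'(x)=uf(x),\qquad g'(y)=ug(y),\qquad f''(x)g(y)>g''(y)f(x).
\]
This is one of finitely many fixed formulas in $+,\cdot,<,\exp$, according to which pieces are unbounded. Its parameters are twelve coefficients and the finite endpoints of $I,J,\tilde J$. So the set has at most $C_0$ components, for an absolute constant $C_0$.

Including the cut points, $\{c_f>c_g\}$ has at most $(C_0+1)(n+1)$ components in $(0,2)$. The number $S(c_f-c_g)$ is at most twice that.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose that $p$ and $q$ are not similar, and take any finite set of orders at which their varentropies agree. Put $m_0=0$, or $m_0=1$ for the last assertion of (i). Choose $m_1$ larger than all these orders.

The product $Z_pZ_q$ is continuous, nonincreasing and at least $1$. So $[m_0,m_1]$ can be divided into at most
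\[
W=1+\frac{\ln\big(Z_p(m_0)Z_q(m_0)\big)}{\ln(7/6)}
\]
intervals $[a,b]$ with $Z_p(b)Z_q(b)\ge\frac67Z_p(a)Z_q(a)$. Each factor then satisfies this inequality separately.

Fix one such interval. Let $\nu$ be the image of $e^{-aE}d\mu_p(E)/Z_p(a)$ under $E\mapsto(b-a)E/2$, and define $\tilde\nu$ from $q$ in the same way. Then
\[
Z_\nu(t)=\frac{Z_p\big(a+(b-a)t/2\big)}{Z_p(a)},
\]
and similarly for $\tilde\nu$. Thus $Z_\nu(2)$ and $Z_{\tilde\nu}(2)$ are at least $6/7$. The orders in $(a,b)$ where the varentropies agree correspond to the zeros of $h=V_\nu-V_{\tilde\nu}$ in $(0,2)$. By Remark~\ref{rem:similar} and analyticity, these zeros are isolated.

It remains to count zeros rather than sign changes. Given zeros $z_1<\dots<z_n$, choose points
\[
0<t_0<z_1<t_1<\dots<z_n<t_n<2
\]
with $h(t_l)\ne0$. Let $\beta=(1-\eta)\delta_0+\eta\delta_1$, where $0<\eta\le1/36$ is so small that $V_\beta(t_l)<|h(t_l)|$ for all $l$. Note that $V_\beta>0$. The functions $h+V_\beta$ and $h-V_\beta$ have the same sign at each $t_l$ and opposite signs at each $z_l$. So exactly one of them changes sign across each of the $2n$ consecutive pairs of points. One of them therefore has at least $n$ sign changes.

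On the other hand, \eqref{eq:add} gives
\[
h+V_\beta=V_{\nu*\beta}-V_{\tilde\nu},\qquad h-V_\beta=V_\nu-V_{\tilde\nu*\beta}.
\]
Since $\frac67\cdot\frac{35}{36}=\frac56$, Lemma~\ref{lem:window} applies to both pairs. Hence $n\le2C_1(s+s')$.

Counting also the left endpoints of the intervals, there are at most $W\big(2C_1(s+s')+1\big)$ orders of agreement. The identities $Z_p(0)Z_q(0)=KK'$ and $Z_p(1)Z_q(1)=1/(p_{\max}q_{\max})$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii): Some sets of $2s-3$ orders fail}
\label{sub:ii}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $A>1$. Give $p$ and $q$ the prescribed multiplicities and the respective levels
\[
E_1=\tilde E_1=0,\qquad E_j=A^{2j},\qquad\tilde E_j=A^{2j+1}\qquad(2\le j\le s).
\]
They are not similar, because $E_2\ne\tilde E_2$.

Take $m=A^{-l}$ with $l$ an integer, and let $A\to\infty$. Recall that $V^{(m)}(p)$ is the variance of $mE_j$ under weights proportional to $n_je^{-mE_j}$. For $j=1$ and for $2j<l$, the value $mE_j$ tends to $0$. For $j\ge2$ with $2j>l$, the contributions to the total weight and to the first two moments tend to $0$. If $l=2j$ with $2\le j\le s$, one level remains at $mE_j=1$.

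Hence $V^{(m)}(p)$ has a positive limit for $l\in\{4,6,\dots,2s\}$ and tends to $0$ for all other $l$. Likewise $V^{(m)}(q)$ has a positive limit for $l\in\{5,7,\dots,2s+1\}$ and tends to $0$ otherwise. For large $A$, the difference alternates in sign at the $2s-2$ orders given by $l=4,\dots,2s+1$. It therefore has at least $2s-3$ zeros.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(iii): At most $s-1$ peaks}
\label{sub:iii}

The proof rests on an identity for the functions in \eqref{eq:fk}. Differentiation gives
\begin{equation}\label{eq:average}
\Big(f_{k+2}\cdot\Big(2-\frac1{\theta_{k+1}}\Big)\Big)'
=\Big(2f_{k+2}-\frac{f_{k+1}^2}{f_k}\Big)'
=\frac{f_{k+1}^2f_{k-1}}{f_k^2}
=f_{k+2}'\,\theta_k .
\end{equation}
Thus $2-1/\theta_{k+1}$ is a running weighted average of $\theta_k$. The next lemma shows that such averaging creates no peaks.

\begin{lemma}\label{lem:average}
Let $w$ and $v$ be continuous on $(0,\infty)$ and $C^1$ outside a finite set. Suppose that $w'>0$ and $(wv)'=w'h$ outside that set. Suppose also that $w(0+)=0$, and that $wv\to0$ along some sequence tending to $0$. Then $P(v)\le P(h)$.
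\end{lemma}

\begin{proof}
Take $x_0<\dots<x_{2n}$ with $v(x_0)<v(x_1)>\dots>v(x_{2n})$. Let $\varepsilon>0$ be smaller than half of every $|v(x_l)-v(x_{l-1})|$. Since $wv'=w'(h-v)$, the derivative $v'$ has the sign of $h-v$.

Let $l$ be odd, and let $y$ be the last point of $[x_{l-1},x_l]$ where $v=v(x_l)-\varepsilon$. Some point $\xi_l\in(y,x_l)$ outside the exceptional set has $v'(\xi_l)>0$. Hence
\[
h(\xi_l)>v(\xi_l)>v(x_l)-\varepsilon .
\]
For even $l\ge2$, the symmetric argument gives $\xi_l\in(x_{l-1},x_l)$ with $h(\xi_l)<v(x_l)+\varepsilon$.

There is also $\xi_0\in(0,x_0)$ with $h(\xi_0)<v(x_0)+\varepsilon$. Otherwise $w\cdot(v-v(x_0)-\varepsilon)$ would be nondecreasing on $(0,x_0]$. This is impossible, because it tends to $0$ along a sequence tending to $0$ and is negative at $x_0$.

By the choice of $\varepsilon$, the points $\xi_0<\dots<\xi_{2n}$ show that $P(h)\ge n$.
\end{proof}

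\begin{proposition}\label{prop:peaks}
Let $\mu$ be a positive measure with $s$ atoms of arbitrary positive weights and no other mass. Then $P(V_\mu)\le s-1$ on $(0,\infty)$.
\end{proposition}

\begin{proof}
Translation does not change $V_\mu$, so assume that the atoms are $0=E_1<\dots<E_s$. All $f_k$ and $\theta_k$ are then positive on $(0,\infty)$.

For $k=1$, the law in \eqref{eq:theta} is the normalized restriction of $\mu$ to $[0,x]$. It does not change while $x$ moves between consecutive atoms, so $\theta_1$ is nonincreasing there. Thus $x<y$ and $\theta_1(x)<\theta_1(y)$ require one of $E_2,\dots,E_s$ to lie in $(x,y]$. It follows that $P(\theta_1)\le s-1$.

For $k\ge1$, apply Lemma~\ref{lem:average} to \eqref{eq:average} with $w=f_{k+2}$, $v=2-1/\theta_{k+1}$ and $h=\theta_k$. Since $f_k$ is nondecreasing, $f_{k+1}(x)\le xf_k(x)$. So $wv=2f_{k+2}-f_{k+1}^2/f_k\to0$ as $x\downarrow0$, as the lemma requires. The map $\theta\mapsto2-1/\theta$ is strictly increasing on $(0,\infty)$, and therefore
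\begin{equation}\label{eq:chain}
P(\theta_{k+1})\le P(\theta_k).
\end{equation}

By Remark~\ref{rem:peaks}, each function
\[
m\mapsto k^2\Big(\frac{k+1}{k}\,\theta_k(k/m)-1\Big)
\]
has peak number at most $s-1$. By Lemma~\ref{lem:limit}, these functions converge pointwise to $V_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
For $s\ge2$ the varentropy is analytic and positive, and it tends to $0$ as $m\downarrow0$. So it is nonconstant, and Proposition~\ref{prop:peaks} bounds its number of local maxima. For sharpness, take the distribution $p$ of Section~\ref{sub:ii} with $A$ large. Its values at $m=A^{-l}$, for $l=3,\dots,2s+1$, exhibit $s-1$ peaks.
\end{proof}

\begin{remark}
Part (iii) gives information about the multiplicity structure, which \cite{source} takes as known: a varentropy curve with $n$ peaks forces at least $n+1$ distinct probabilities. It applies to any finite-dimensional Hamiltonian, with $s$ the number of distinct eigenvalues.

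It also covers ordinary variances. Apply Proposition~\ref{prop:peaks} to $e^{aE}d\mu(E)$. This shows that $(1+m/a)^2(\ln Z_\mu)''(m)$ has at most $s-1$ peaks on $(-a,\infty)$. Letting $a\to\infty$, the variance in a natural exponential family on $s\ge2$ real points has at most $s-1$ local maxima as a function of the natural parameter.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(iv): Regular densities}
\label{sub:iv}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
Write $N=N_\pi$. Let $\mu$ be the image of $\lambda$, restricted to $\{\pi>0\}$, under $\ln(\|\pi\|_\infty/\pi)$. Then $V_\pi=V_\mu$, the transform $Z_\mu$ is finite on $(0,\infty)$, and $f_0=N$.

Set $f_{-1}=N'$ and $f_{-2}=N''$, and define $\theta_0$ and $\theta_{-1}$ by the formula in \eqref{eq:fk}. Then $\theta_{-1}=1-T_\pi'$, the function $\theta_0$ is positive, and \eqref{eq:average} holds for all $k\ge-1$.

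For $k\ge0$, the boundary condition of Lemma~\ref{lem:average} holds as in Proposition~\ref{prop:peaks}. For $k=-1$ it requires $N^2/N'\to0$ along some sequence tending to $0$. This is true because $1/N$ tends to infinity at $0$, so its derivative $-N'/N^2$ is unbounded there. Hence \eqref{eq:chain} holds for all $k\ge-1$. Lemma~\ref{lem:limit} and Remark~\ref{rem:peaks} now give
\[
P(V_\pi)\le P(\theta_{-1})=P(-T_\pi').
\]

Now suppose that $T_\pi'>0$, so that $(\ln N)''<0$. Since $\ln N\to-\infty$ at $0$, the decreasing function $N'/N$ tends to infinity there. Since $N(x)\le Z_\mu(m)e^{mx}$ for every $m>0$, it tends to $0$ at infinity. Thus $N\in\Cl_\infty$.

Finally, $Z_N(m)=Z_\mu(m)/m$, so $V_N=V_\pi+1$. The same holds for $\tilde\pi$, and Proposition~\ref{prop:compare} gives the second assertion.
\end{proof}

\begin{remark}
The number $c_{N_\pi}(u)$ is the microcanonical heat capacity at temperature $1/u$. For a regular log-concave density on $\R^d$, the Brunn--Minkowski inequality makes $N_\pi^{1/d}$ concave, so $T_\pi'\ge1/d$. Part (iv) therefore compares any two such densities. Taking $\tilde\pi(x)\propto e^{-|x|}$, for which $c_{N_{\tilde\pi}}=V_{\tilde\pi}=d$, recovers the regular case of the bound $V_\pi\le d$ of \cite{fmw}.
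\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The slope of the GSE curve against $\ln m$ identifies a distribution on $K$ letters from $O(K\ln K)$ arbitrary orders, with no knowledge of its multiplicities. The same slope has at most one peak for each gap between consecutive levels. In physical terms, a near-linear number of exact heat-capacity values fixes the energy gaps and relative degeneracies of a system of known dimension. No choice of degeneracies can produce an extra Schottky peak.

Two questions remain open. The bounds $2K-2\le r(K)=O(K\ln K)$ differ by a logarithmic factor. That factor enters only because every level is counted again on each interval of orders, and it is not known whether it can be removed. Also, the identification results concern exact values. Statistical and calorimetric use will require stability estimates, which are not proved here.

\end{document}
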